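# Fail-safe Trajectories and the Shortest Control Region for Platoon Formation with Heterogeneous Autonomous Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon-forming algorithms send autonomous vehicles through an intersection at full speed, separated by just enough time to survive an emergency stop of the vehicle in front. The trajectories along which Joshi, Boon and Borst assemble these platoons need not survive such a stop. In this work, we ask what it costs to remain fail-safe during the whole approach, for one lane with a schedule known in advance and any number of vehicle types. If an emergency stop may not use any of the standstill tolerance, some two-car schedules cannot be realised on any length of road. If it may use a small part $\varepsilon>0$, every schedule can be realised without extra delay. We give closed-form trajectories that keep every vehicle, at every instant, within $O(\log D)$ of its foremost fail-safe position, where $D$ is the largest delay. We also determine the shortest control region up to $O(\log D)$. The constants are large and depend on $\varepsilon$ and the vehicle parameters, but not on the number or order of the vehicles. For random exhaustive platoons, the shortest region grows with $D$ at an explicit asymptotic rate, which is always below the rate required by constant safety distances.

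## 1 Introduction

Autonomous vehicles can adjust their speed long before they reach an intersection, and then cross it in dense platoons at the speed limit. Miculescu and Karaman [10] divided this task into two parts. A polling model assigns crossing times, and a speed-profiling algorithm realises them within a *control region* upstream of the intersection. Timmerman and Boon [14] found closed-form trajectories for identical vehicles. Joshi, Boon and Borst [8] extended the framework to cars and trucks, proved that their trajectories are as close to the intersection as possible at every instant, and studied numerically how long the control region has to be.

Heterogeneity enters [8] through time separations that depend on the ordered pair of vehicles. These are derived from an emergency stop in which both vehicles start at full speed. The resulting distance is then imposed as a constant throughout the approach. During platoon formation, however, a fast vehicle closes in on a slow one, and the constant distance can be too short. In a standing queue it is needlessly long. This raises a question: *can the same crossing times be realised so that the emergency stop is survivable at every instant, and how much road does this take?*

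Safety conditions based on an emergency stop are classical in car-following theory [5], and have been used both at intersections [6] and for platoon control [1]. Closest to our question, Tallapragada and Cortés [13] control a string of identical vehicles under such a condition. Their controller meets prescribed approach times that are sufficiently far apart, and otherwise bounds the time between consecutive approaches.

A second line of work relates individual trajectories to kinematic waves, whose variational description [4, 9] supplies the candidate answer to our question. Zhou, Li and Ma [15] bound the difference between the kinematic-wave solution and trajectories with finite acceleration, for identical vehicles under Newell's spacing rule [12]. For randomly ordered vehicle types, a macroscopic limit was derived formally in [3], and proved by Cardaliaguet and Forcadel [2] for first-order car-following laws. These results do not cover our problem, in which the required spacing depends on the speeds of both vehicles. In particular, a truck may follow a car more closely while the car is the faster of the two, so it is not clear beforehand that steady driving is the most compact.

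Our contribution is three-fold. Firstly, we settle feasibility. Exact platoon formation can be impossible if the full standstill tolerance has to survive an emergency stop, while giving up any positive part of it makes every schedule realisable (Proposition 2.2 and Theorem 3.1). Secondly, in the latter case we determine the foremost fail-safe positions and the shortest control region up to a logarithmic error (Theorems 3.1 and 4.1). This holds for every order of vehicle types and every service discipline, and the comparison is with all fail-safe trajectories. Thirdly, for the random platoons of [8] we compute the asymptotic length of road needed per second of delay (Theorem 4.2). In the high-load scenarios of [8], it is smaller than under constant distances by factors between 3.9 and 11.6.

The proofs rest on two facts that we have not seen elsewhere. Uniformly accelerated motions obey an exact comparison principle across vehicles with different brakes, and a sufficient condition for fail-safety is preserved by soft minima. The soft minimum itself is familiar from the Hopf–Cole transformation [7] and from the composition of barrier functions [11].

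Section 2 introduces the model, Section 3 the trajectories, and Section 4 the analysis of the control region. All proofs are in the appendices.

## 2 Schedules and Fail-safety

We consider one lane, with the intersection at the origin and vehicles $1,\dots,m$ numbered in order of travel. We write $v$ for the speed limit and $z_+=\max(z,0)$. Vehicle $j$ has length $d_j>0$, and can accelerate and decelerate at rate at most $a_j>0$. Put

$$
b_j=\frac1{2a_j},\qquad \kappa_j=(b_{j+1}-b_j)_+,\qquad b_{\max}=\max_j b_j,\qquad \beta=b_{\max}v^2 .
$$

Thus $b_ju^2$ is the braking distance from speed $u$, and $\beta$ is the longest braking distance. Given a response time $t_{res}\ge0$ and a standstill tolerance $\delta>0$, the time separation of [8, Appendix C] between vehicles $j$ and $j+1$ is

$$
\tau_j=t_{res}+\frac{d_j+\delta}{v}+\kappa_jv. \tag{1}
$$

A *schedule* consists of free-flow arrival times $t_{a,j}$ and crossing times $t_{f,j}\ge t_{a,j}$ such that

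$$
t_{a,j+1}-t_{a,j}\ge\tau_j,\qquad t_{f,j+1}-t_{f,j}\ge\tau_j .
$$

It may come from any service discipline. The delays are $D_j=t_{f,j}-t_{a,j}$, and $D=\max_jD_j$.

**Definition 1 (Realisation).** A realisation of the schedule, with a control region of length $x_0\ge0$, is a family of $C^1$ functions $x_j:\mathbb R\to\mathbb R$, the positions of the front bumpers, such that $0\le\dot x_j\le v$, the speed $\dot x_j$ is $a_j$-Lipschitz, and

$$
x_j(t)=v(t-t_{a,j})\ \text{ for }t\le t_{a,j}-x_0/v,\qquad x_j(t)=v(t-t_{f,j})\ \text{ for }t\ge t_{f,j}.
$$

The safety requirement of [8] is the *constant-distance rule*: $x_j(t)-x_{j+1}(t)\ge v\tau_j$ for all $t$.

**Example 2.1.** Take two cars with the parameters of [8]: $v=20$, $a_j=4$, $d_j=5$, $\delta=1$ and $t_{res}=0.5$, in metres and seconds. Let $t_{f,1}=0$, $t_{f,2}=0.8$, $D_1=5$ and $D_2=0.2$. The optimal trajectories of [8] satisfy $x_1(t)=-50+2(t+5)^2$ on $[-5,0]$ and $x_2(t)=20(t-0.6)$ for $t\le-2$.

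Suppose that the first car brakes fully at $t=-2.5$ and the second responds at $t=-2$. The rear of the first car then follows $-30-2t^2$, and the front of the second follows $-20+12t-2t^2$. They collide at $t=-5/6$, with a relative speed of 12 m/s.

We therefore impose the emergency stop itself as the constraint. If vehicle $j$ starts braking fully at time $t$, its position $s$ time units later is

$$
\hat x_j(t,s)=x_j(t)+\int_0^s\big(\dot x_j(t)-a_j\sigma\big)_+\,d\sigma .
$$

Let $\varepsilon\in[0,\delta]$ be the part of the tolerance that an emergency may use, and put $\ell_j=d_j+\delta-\varepsilon$.

**Definition 2 (Fail-safety).** A realisation is *$\varepsilon$-fail-safe* if

$$
\hat x_{j+1}(t+t_{res},s)\le\hat x_j(t,s)-\ell_j\qquad\text{for all }j<m,\ t\in\mathbb R,\ s\ge0 .
$$

In words, the follower keeps to its plan during the response time and then brakes. Throughout the stop it remains at least $\ell_j$ behind the position that the leader had $t_{res}$ earlier. Since vehicles do not reverse, there is no collision, and the argument repeats down the lane.

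For two vehicles at a common constant speed $u$, Definition 2 asks precisely for the spacing

$$
h_j(u)=\ell_j+t_{res}u+\kappa_ju^2 .
$$

We have $v\tau_j=h_j(v)+\varepsilon$. So for $\varepsilon=0$ the definition reproduces (1), including the margin that (1) retains when the follower has the stronger brakes. This choice of $\varepsilon$ turns out to be too strict.

**Proposition 2.2 (Need for tolerance).** *Consider two vehicles with $a_1=a_2=a$, $t_{f,2}=t_{f,1}+\tau_1$ and $D_2<\min(D_1,v/a)$. Put $u_0=v-\sqrt{avD_2}$. There is no $0$-fail-safe realisation, whatever the length of the control region. For $\varepsilon>0$, every $\varepsilon$-fail-safe realisation satisfies*

$$
x_0\ge\frac{vu_0}{2a}\log\Big(1+\frac{v(D_1-D_2)}{\varepsilon}\Big)-vD_1 .
$$

Outside Proposition 2.2 and its proof, we make the following assumption.

**Assumption 2.3.** $0<\varepsilon\le\min\{\delta,\ \min_jb_jv^2\}$.

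Our error terms are expressed through

$$
N=3+\frac{2(vD+\beta)}{\varepsilon}\ \ge5,\qquad \omega=100\,\beta\log N .
$$

**Remark 2.4.** The condition in [8] for conflicting lanes holds if the crossing times respect the cross-lane separations and every vehicle covers a fixed final stretch at speed $v$. That stretch has length $v$ times the largest cross-lane separation. Moving the origin to its start adds a constant to $x_0$, so it suffices to study one lane.

## 3 Speed-profiling Algorithm

### 3.1 The foremost positions

Suppose that vehicles $i,\dots,j$ travel at a common speed $u$ with minimal spacings, and that vehicle $i$ crosses on time. Then vehicle $j$ is at position $u(t-t_{f,i})-\sum_{k=i}^{j-1}h_k(u)$. This leads to the envelope

$$
X_j(t)=\min_{i\le j}\ \max_{0\le u\le v}\Big[u(t-t_{f,i})-\sum_{k=i}^{j-1}h_k(u)\Big],
$$

which is the Lax–Hopf formula of kinematic-wave theory [4, 9] for the spacings $h_k$. The envelope is not itself an admissible trajectory, since it ignores acceleration limits and speed differences. Our main result is that it is nevertheless accurate.

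**Theorem 3.1 (Foremost trajectories).** *Under Assumption 2.3, the following hold for every schedule.*

*(a) Every $\varepsilon$-fail-safe realisation satisfies, for all $j$ and $t$,*

$$
x_j(t)\le\min\{v(t-t_{a,j}),\ X_j(t)+4\beta\log N\}.
$$

*(b) The trajectories $x_j^*$ in (6) below form an $\varepsilon$-fail-safe realisation, and for all $j$ and $t$,*

$$
x^*_j(t)\ge\min\{v(t-t_{a,j}),\ X_j(t)-\omega\}.
$$

Hence no fail-safe realisation puts any vehicle more than $104\,\beta\log N$ ahead of $x^*_j$ at any time. In particular, the errors do not add up along the platoon.

### 3.2 Closed-form Expressions

For $i\le j$, define

$$
L_{ij}=\sum_{k=i}^{j-1}\ell_k,\qquad K_{ij}=\sum_{k=i}^{j-1}\kappa_k,\qquad W_{ij}=v(t_{f,i}-t_{a,j})+\sum_{k=i}^{j-1}h_k(v),
$$

and write $L_j=L_{1j}$ and $K_j=K_{1j}$. As in Newell's model [12], we remove lengths and response times by a shift:

$$
y_j(t)=x_j\big(t+(j-1)t_{res}\big)+L_j,\qquad t_j=t_{f,j}-(j-1)t_{res}.
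$$

With $\hat y_j$ defined like $\hat x_j$, fail-safety becomes $\hat y_{j+1}(t,s)\le\hat y_j(t,s)$.

In these coordinates, vehicle $j$ starts on a free-flow line $F_j$ and ends on a crossing line $G_j\le F_j$, given by

$$
F_j(t)=vt-v^2K_j-f_j,\qquad G_j(t)=vt-v^2K_j-g_j=L_j+v(t-t_j),
$$

where $g_j=vt_j-L_j-v^2K_j$ and $f_j=g_j-vD_j$. The definition of a schedule gives

$$
f_{j+1}-f_j\ge\varepsilon,\qquad g_{j+1}-g_j\ge\varepsilon,\qquad W_{ij}=g_i-f_j\le vD-(j-i)\varepsilon. \tag{2}
$$

The envelope $X_j$ becomes $Z_j=\min_{i\le j}Z_{ij}$, with

$$
Z_{ij}(t)=L_i+\max_{0\le u\le v}\big[u(t-t_i)-K_{ij}u^2\big]\ \ge\ G_j(t)+g_j-g_i=F_j(t)-W_{ij}. \tag{3}
$$

The inequality follows by taking $u=v$.

We extend $K_j$, $b_j$, $F_j$ and $G_j$ to a real vehicle index $n\in[1,m]$ by linear interpolation, and put $\nu=8\beta$ and $\eta=1/N$. The trajectories are built in three steps.

**1) Start-up waves.** Each crossing $i$ gives rise to a wave

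$$
E_i(n,t)=L_i+\max_{0\le u\le v}\Big[u(t-t_i)-\big(2b_{\max}+(K(n)-K_i)_+\big)u^2\Big]+2\big(G(n,t)-G(i,t)\big)_+ . \tag{4}
$$

The last term does not depend on $t$ and vanishes for $n\ge i$. It moves the wave out of the way of the vehicles ahead of $i$.

**2) Soft minimum.** The waves are combined into

$$
E=-\nu\log\sum_{i=1}^m e^{-E_i/\nu},\qquad H=(1-\eta)E+\eta G. \tag{5}
$$

**3) Entry and exit.** Let $\Phi$ be the continuous distribution function that vanishes on $(-\infty,0]$ and solves $\nu\Phi'=\Phi(1-\Phi)+\eta^2$ until it reaches $1$, at a point $T$. On $[0,T]$ it is a shifted and scaled hyperbolic tangent. With $\Gamma(z)=\int_{-\infty}^z\Phi$, set

$$
\boxed{\,y=G+\Gamma(H-G)-\Gamma(H-F),\qquad x_j^*(t)=y\big(j,\,t-(j-1)t_{res}\big)-L_j.\,} \tag{6}
$$

Equivalently, $y$ is the median of $G$, $H-z$ and $F$, averaged over $z$ with distribution $\Phi$. Consequently,

$$
G\le y\le F,\qquad y\ge\min(F,H-T),\qquad y=G\ \text{ whenever }H\le G. \tag{7}
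$$

**Implementation.** The maximum in (4) is that of a quadratic on an interval. One position therefore takes $O(m)$ evaluations of elementary functions. Given the schedule, each trajectory can be computed independently of the others.

## 4 Analysis

### 4.1 The shortest control region

Let $x_0^*$ be the infimum of the lengths $x_0$ for which an $\varepsilon$-fail-safe realisation exists. For $w\in\mathbb R$, define

$$
\boxed{\,\Lambda(w)=\max_{i\le j:\ W_{ij}+w>0}\Big[L_{ij}-\Big(v\sqrt{K_{ij}}-\sqrt{W_{ij}+w}\Big)_+^2\Big]_+ ,\,}
$$

where an empty maximum is zero. The term $L_{ij}$ is the length of a standing queue from vehicle $i$ to vehicle $j$. The square is the distance by which the back of that queue has already moved when vehicle $j$ reaches it. For identical vehicles the square vanishes.

**Theorem 4.1 (Shortest control region).** *Under Assumption 2.3, every schedule satisfies*

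$$
\Lambda(-\omega)-\omega\ \le\ x_0^*\ \le\ \Lambda(\omega)+\omega ,
$$

*and the trajectories (6) fit in a region of length $\Lambda(\omega)+\omega$. Moreover,*

$$
|x_0^*-\Lambda(0)|\le\omega+\lceil\omega/\varepsilon\rceil\max_j\ell_j .
$$

For fixed vehicle types and fixed $\varepsilon$, this gives $x_0^*=\Lambda(0)+O(\log D)$ as $D\to\infty$, uniformly over all schedules.

The order $\beta\log N$ of $\omega$ cannot be improved in general. Take $D_2=0$ and $vD_1=\beta$ in Proposition 2.2, and let $\varepsilon\downarrow0$. Then $x_0^*\ge\beta(\log N-3)$, whereas $\Lambda(w)\le\ell_1$ for every $w$.

### 4.2 Random platoons

We now use the arrival model of [8]. Vehicle types are drawn independently from a fixed distribution on a finite set. The inter-arrival times are $A_j=\max(\tau_j,\mathrm{Exp}(\lambda))$, with independent exponentials. The head of a platoon has delay $D$. Service is exhaustive, so the platoon continues with $t_{f,j+1}=t_{f,j}+\tau_j$ as long as $t_{a,j+1}\le t_{f,j}+\tau_j$.

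A bar denotes a mean. The load of the lane is $\rho=\bar\tau/\bar A<1$, and $\bar h(u)=\bar\ell+t_{res}u+\bar\kappa u^2$.

**Theorem 4.2 (Road per second of delay).** *Fix $\varepsilon$ such that Assumption 2.3 holds for all types. The equation $\bar h(u)=\bar Au$ has a unique root $u_*$ in $(0,v)$, and $u_*<\rho v$. For the platoon above, almost surely,*

$$
\lim_{D\to\infty}\frac{x_0^*}{D}=\frac{u_*v}{v-u_*}.
$$

*Under the constant-distance rule, the required length almost surely satisfies*

$$
\liminf_{D\to\infty}\frac{x_0}{D}\ge\frac{\rho v}{1-\rho}>\frac{u_*v}{v-u_*}.
$$

The speed $u_*$ is the slowest steady speed at which the lane can carry the arriving flow. The limit is the length of road on which crawling at that speed absorbs one second of delay.

Table 1 uses the parameters of [8]. Cars are as in Example 2.1, and 40% of the vehicles are trucks with $a_j=2$ and $d_j=10$. We take $\varepsilon=0.1$ m, so that $\bar\ell=7.9$, $\bar\kappa=0.03$ and $\bar\tau=1.5$. The first three loads are those of the capacity study in [8].

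| Load $\rho$ | $u_*$ (m/s) | Fail-safe | Constant distance (lower bound) | Ratio |
|---|---|---|---|---|
| 0.0895 | 0.49 | 0.50 | 1.97 | 3.9 |
| 0.4956 | 3.25 | 3.88 | 19.7 | 5.1 |
| 0.8997 | 8.72 | 15.5 | 179 | 11.6 |
| $\uparrow1$ | 12.9 | 36.1 | $\infty$ | $\infty$ |

*Table 1: Metres of control region per second of delay, as $D\to\infty$.*

Three observations are in order.

1. The saving arises because fail-safe vehicles may close up at low speed, which the constant-distance rule forbids.

2. Heterogeneity changes the behaviour near saturation. Put $\ell_0=\bar d+\delta$. If $\bar\kappa v^2>\ell_0$, the two roots of $\bar h(u)=\bar Au$ have product $\bar\ell/\bar\kappa$, and the larger exceeds $v$. The rate is then below $\ell_0v/(\bar\kappa v^2-\ell_0)$ for every load and every $\varepsilon$. If $\bar\kappa v^2\le\ell_0$, as for identical vehicles, then $u_*\to v$ and the rate diverges as $\rho\uparrow1$ and $\varepsilon\downarrow0$. For the cars and trucks of [8], the first case occurs for truck fractions between approximately 0.163 and 0.737.

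3. Table 1 gives asymptotic rates. We have not optimised the constants, and with $\beta=100$ m the error bound in Theorem 4.1 is far too large to certify these savings at everyday delays.

## 5 Conclusion

The emergency stop that determines the separations within a platoon can be kept survivable while the platoon is being formed, provided that it may use a little of the standstill tolerance. This costs no delay, and for long random platoons it takes less road than constant distances do. Kinematic-wave theory describes the optimum up to a logarithmic error, for every order of the vehicle types.

Several questions remain. We have shown that a logarithm is needed as $\varepsilon\downarrow0$, but not that it is needed as $D\to\infty$ with $\varepsilon$ fixed. Our construction uses the complete schedule, so an online version with small constants would be valuable. It would also be interesting to derive the stationary distribution of $\Lambda(0)$ over the platoons of the polling model.

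## Appendix A: Speed-profiling algorithm

Propositions A.2 and A.3 prove Theorem 3.1(b), and Proposition A.5 proves Theorem 3.1(a).

### A.1 Safety of the trajectories

Fix a strip $j\le n\le j+1$ and write $\kappa=\kappa_j$. For a function $Y(n,t)$, define its speed, spacing, slack and closing speed by

$$
u_Y=\partial_tY,\qquad S_Y=-\partial_nY,\qquad \Sigma_Y=S_Y-\kappa u_Y^2,\qquad R_Y=\partial_nu_Y .
$$

The functions $F,G,E_i,E,H,y$ are $C^1$ on the strip, with locally Lipschitz gradients. Statements about $R_Y$ hold for each $t$ and almost every $n$.

**Lemma A.1.** *Let $Y$ have this regularity, with $0\le u_Y\le v$, $\Sigma_Y\ge0$ and $\nu R_Y\le4v\Sigma_Y$. Then the shifted trajectories $Y(j,\cdot)$ and $Y(j+1,\cdot)$ satisfy the fail-safety inequality.*

*Proof.* Fix $t$ and $s\ge0$, and put

$$
\hat Y(n)=Y+\int_0^s\Big(u_Y-\frac{\sigma}{2b(n)}\Big)_+d\sigma,\qquad s_0=\min\{s,2b(n)u_Y\}.
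$$

Since $b'(n)\le\kappa$ and $s_0\le2b_{\max}v=\nu/(4v)$, we have almost everywhere

$$
\hat Y'(n)=-S_Y+s_0R_Y+\frac{b'(n)s_0^2}{4b(n)^2}\le-\Sigma_Y+\frac{\nu}{4v}(R_Y)_+\le0 .
$$

Hence $\hat Y(j+1)\le\hat Y(j)$. ∎

**Proposition A.2 (Safety).** *The trajectories (6) satisfy the fail-safety inequality, the bounds on speed and acceleration, and the terminal condition.*

*Proof.* **1. The waves.** We abbreviate $u_{E_i}$ to $u_i$, and similarly for the other quantities. The speed $u_i$ is the maximiser in (4), namely the projection onto $[0,v]$ of

$$
\frac{t-t_i}{4b_{\max}+2(K(n)-K_i)_+}.
$$

Thus $R_i\le0$ and $0\le\partial_tu_i\le1/(4b_{\max})$. For $i\le j$ we have $S_i=\kappa u_i^2$, and for $i>j$ we have $S_i=2S_G$. Here $S_G=\kappa v^2+g_{j+1}-g_j$. In both cases $\Sigma_i\ge0$ and $0\le S_i\le2S_G$.

**2. The soft minimum.** Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability weights proportional to $e^{-E_i/\nu}$. Differentiating (5) gives $u_E=\langle u_i\rangle$, $S_E=\langle S_i\rangle$ and

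$$
\Sigma_E=\langle\Sigma_i\rangle+\kappa\operatorname{Var}(u_i),\qquad \nu R_E=\nu\langle R_i\rangle+\operatorname{Cov}(S_i,u_i).
$$

Now $\operatorname{Cov}(\Sigma_i,u_i)\le v\langle\Sigma_i\rangle$, and

$$
\operatorname{Cov}(u_i^2,u_i)=\big\langle(u_i+u_E)(u_i-u_E)^2\big\rangle\le2v\operatorname{Var}(u_i).
$$

Therefore $\nu R_E\le2v\Sigma_E$. Convexity of the square gives $\Sigma_H\ge(1-\eta)\Sigma_E+\eta\Sigma_G$, while $R_H=(1-\eta)R_E$. Hence

$$
\nu R_H\le2v\Sigma_H,\qquad \Sigma_H\ge\eta\Sigma_G,\qquad 0\le S_H\le2S_G. \tag{8}
$$

**3. Entry and exit.** Put $\Delta=v-u_H\in[0,v]$ and

$$
p_F=\Phi(H-F),\qquad p_H=\Phi(H-G)-\Phi(H-F),\qquad p_G=1-\Phi(H-G).
$$

These weights are non-negative and sum to one, and $\nabla y=p_F\nabla F+p_H\nabla H+p_G\nabla G$. Thus $u_y=v-p_H\Delta\in[0,v]$ and

$$
\Sigma_y=p_F\Sigma_F+p_H\Sigma_H+p_G\Sigma_G+\kappa p_H(1-p_H)\Delta^2\ge0. \tag{9}
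$$

Let $\phi_F=\Phi'(H-F)$ and $\phi_G=\Phi'(H-G)$, with the convention $\Phi'(0)=\Phi'(T)=0$. The chain rule remains valid almost everywhere, because the derivative of a function vanishes almost everywhere on each of its level sets. It gives

$$
R_y=p_HR_H+\Delta\big[(\phi_G-\phi_F)(S_H-\kappa v^2)+\phi_F\Sigma_F-\phi_G\Sigma_G\big].
$$

We have $\nu\Phi'-\Phi(1-\Phi)\in\{0,\eta^2\}$ and $p_G(1-p_G)-p_F(1-p_F)=p_H(p_G-p_F)$. It follows that

$$
\nu|\phi_G-\phi_F|\le p_H(1-p_H)+\eta^2,\qquad \nu\phi_F\le p_F+\eta^2 .
$$

Furthermore, $|S_H-\kappa v^2|$ is at most $\Sigma_H+2\kappa v\Delta$, and also at most $2S_G$. Together with (8) and (9), these bounds yield

$$
\begin{aligned}
\frac{\nu R_y}{v}&\le3p_H\Sigma_H+p_F\Sigma_F+2\kappa p_H(1-p_H)\Delta^2+\eta^2(2S_G+\Sigma_F)\\
&\le3\Sigma_y+\eta^2(2S_G+\Sigma_F).
\end{aligned}
$$

Let $\mu=\min(\Sigma_F,\Sigma_G)$. By (2), $\mu\ge\varepsilon$. Also $|\Sigma_F-\Sigma_G|=v|D_{j+1}-D_j|\le vD$, so

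$$
2S_G+\Sigma_F\le2\beta+3\mu+2vD\le N\mu .
$$

By (8) and (9), $\Sigma_y\ge\eta\mu$. Hence $\eta^2(2S_G+\Sigma_F)\le\Sigma_y$, and $\nu R_y\le4v\Sigma_y$. Lemma A.1 now gives fail-safety.

**4. Acceleration.** For fixed $n$ and almost every $t$,

$$
\partial_tu_E=\langle\partial_tu_i\rangle-\frac{\operatorname{Var}(u_i)}{\nu},\qquad \partial_tu_y=p_H(1-\eta)\,\partial_tu_E+\Delta^2(\phi_G-\phi_F).
$$

Since $v^2/\nu=1/(8b_{\max})$, we get $|\partial_tu_E|\le1/(4b_{\max})$. Then $|\partial_tu_y|\le3/(8b_{\max})$, which is below every $a_j$.

**5. Terminal condition.** For any vehicle $j$ and $t\ge t_j$, we have $E(j,t)\le E_j(j,t)\le L_j+v(t-t_j)=G_j(t)$. Thus $H\le G$, and $y=G$ by (7). ∎

### A.2 Optimality of the trajectories

**Proposition A.3 (Optimality, part 1).** *We have $y(j,t)\ge\min\{F_j(t),Z_j(t)-\omega\}$ for all $j$ and $t$. In particular, (6) satisfies the initial condition for some $x_0$.*

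*Proof.* All functions are evaluated at $(j,t)$. Taking $u=v$ in (4) and using (2) gives, for every $i$,

$$
E_i\ge G+|g_i-g_j|-2\beta\ge G+\varepsilon|i-j|-2\beta .
$$

We also have $E_i\ge Z_j-2\beta$. For $i\le j$ this follows from $E_i\ge Z_{ij}-2\beta$. For $i>j$ it follows from $E_i\ge L_i\ge L_j$, $E_i\ge G-2\beta$ and $Z_{jj}=\max(L_j,G)$. A convex combination of the two bounds is

$$
E_i-G\ge(1-\eta)(Z_j-G)+\eta\varepsilon|i-j|-2\beta .
$$

Next, since $N\ge5$,

$$
\sum_{k\in\mathbb Z}e^{-\eta\varepsilon|k|/\nu}\le1+\frac{2\nu N}{\varepsilon}\le1+8N(N-3)\le N^3,
$$

$$
T\le2\nu\int_0^{1/2}\frac{dp}{(1-p)(p+\eta^2)}\le2\nu\log(N^2+2)\le33\beta\log N .
$$

Substituting in (5) gives

$$
H-T-G\ge(1-\eta)^2(Z_j-G)-2\beta-57\beta\log N .
$$

Let $z=\min(F,Z_j-\omega)-G$, so that $z\le vD$. We must show that $y\ge G+z$. If $z\le0$, this follows from (7). Otherwise, using $2\eta vD\le\varepsilon\le\beta$,

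$$
(1-\eta)^2(Z_j-G)\ge(1-\eta)^2(z+\omega)\ge z-\beta+64\beta\log N .
$$

So $H-T\ge G+z$, and (7) applies again.

Finally, $Z_j\ge0$ and $F_j(t)\to-\infty$ as $t\to-\infty$. As $y\le F$, we obtain $y(j,t)=F_j(t)$ for all sufficiently early $t$. ∎

Now consider an arbitrary fail-safe realisation. Taking $s=0$ and $s\to\infty$ in Definition 2 gives

$$
y_{j+1}\le y_j,\qquad y_{j+1}+b_{j+1}\dot y_{j+1}^2\le y_j+b_j\dot y_j^2. \tag{10}
$$

The next lemma assumes a bound on the position of the leader only. It shows that the leader cannot help its follower by hanging back and then surging forward.

**Lemma A.4 (Start-up comparison).** *Let $Y=y_j$, $\tilde Y=y_{j+1}$, $b=b_j$ and $\tilde b=b_{j+1}>b$. Given $k>0$, let $\tilde k>k$ solve*

$$
\frac{\tilde k+\tilde b}{\tilde k^2}=\frac{k+b}{k^2}.
$$

*If $Y(t)\le Y_0+(t-t_0)_+^2/(4k)$ for all $t$, then $\tilde Y(t)\le Y_0+(t-t_0)_+^2/(4\tilde k)$ for all $t$. Moreover,*

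$$
0\le(\tilde b-b)-(\tilde k-k)\le2b_{\max}\log(\tilde k/k). \tag{11}
$$

*Proof.* We may take $Y_0=t_0=0$. Put $c=(k+b)/k^2$, $\xi=b/k$ and $\zeta=\tilde b/\tilde k$. Then $1+\xi=ck$ and $1+\zeta=c\tilde k$, so $\gamma=\xi/\zeta$ lies in $(0,1)$. From $b=\xi(1+\xi)/c$ and $\tilde b=\zeta(1+\zeta)/c$ we obtain

$$
b-\gamma^2\tilde b=(1-\gamma)\frac{\xi}{c}=(1-\gamma)\frac{bk}{b+k}. \tag{12}
$$

Let $p=t_+^2/(4k)-Y$ and $\tilde p=t_+^2/(4\tilde k)-\tilde Y$. On the whole line, $p\ge0$ and $\ddot p\le M$ almost everywhere, where $M=1/(2k)+1/(2b)$. Thus $0\le p(t)+s\dot p(t)+Ms^2/2$ for every real $s$. Minimising over $s$ gives

$$
p\ge\frac{bk}{b+k}\,\dot p^2. \tag{13}
$$

For $t\ge0$ we have $Y+b\dot Y^2=ct^2/4-p-\xi t\dot p+b\dot p^2$, and likewise for $\tilde Y$. The second inequality in (10) therefore reads

$$
\tilde p+\zeta t\dot{\tilde p}-\tilde b\dot{\tilde p}^2\ge p+\xi t\dot p-b\dot p^2 .
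$$

Consider $q=\tilde p-\gamma p$. At any $t>0$ with $\dot q=0$, the terms containing $t$ cancel. By (12) and (13), at such a point

$$
q\ge(1-\gamma)p-(b-\gamma^2\tilde b)\dot p^2\ge0 .
$$

Moreover, $q(0)\ge0$ because $\tilde Y\le Y$. Also $q(t)\to\infty$ as $t\to\infty$, because speeds are bounded and $1/\tilde k>\gamma/k$. The last inequality is equivalent to $\zeta/(1+\zeta)>\xi/(1+\xi)$.

A negative value of $q$ on $[0,\infty)$ would thus give a negative interior minimum, which is impossible. Hence $\tilde p\ge\gamma p\ge0$ for $t\ge0$. For $t\le0$ we have $\tilde Y\le Y\le0$.

Finally, subtracting $k+b=ck^2$ from $\tilde k+\tilde b=c\tilde k^2$ gives $\tilde b-b=(\tilde k-k)(1+\xi+\zeta)$. This implies (11), since

$$
(\xi+\zeta)(\tilde k-k)\le2\tilde b\,\frac{\tilde k-k}{\tilde k}\le2b_{\max}\log(\tilde k/k).\qquad∎
$$

**Proposition A.5 (Optimality, part 2).** *Every $\varepsilon$-fail-safe realisation satisfies $y_j\le F_j$ and $y_j\le Z_{ij}+4\beta\log N$ for all $i\le j$.*

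*Proof.* The speed limit gives $y_j\le F_j$. By (3), this settles the case $W_{ij}\le0$. By (2), we may therefore assume that $j-i\le vD/\varepsilon$.

We have $y_i(t_i)=L_i$ and $\dot y_i(t_i)=v$. Since $y_i$ is non-decreasing with acceleration at most $1/(2b_i)$, the bound

$$
y_n(t)\le L_i-b_iv^2+\frac{(t-t_i+2b_iv)_+^2}{4k_n}\qquad(t\in\mathbb R)
$$

holds for $n=i$ with $k_i=b_i$. It passes from $n$ to $n+1$ by Lemma A.4 if $\kappa_n>0$, and by (10) with $k_{n+1}=k_n$ otherwise. Summing (11) gives

$$
K_{ij}-2b_{\max}\log(k_j/b_i)\le k_j-b_i\le K_{ij}.
$$

By Assumption 2.3, $b_{\max}/b_i\le\beta/\varepsilon$. Hence $k_j/b_i\le1+(vD/\varepsilon)(\beta/\varepsilon)\le N^2$.

Because $\dot y_j\le v$, the parabola bounding $y_j$ can be replaced by its tangent from the point where its slope reaches $v$. This gives

$$
\begin{aligned}
y_j(t)&\le L_i-b_iv^2+\max_{0\le u\le v}\big[u(t-t_i+2b_iv)-k_ju^2\big]\\
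&=L_i+\max_{0\le u\le v}\big[u(t-t_i)-(k_j-b_i)u^2-b_i(v-u)^2\big]\\
&\le Z_{ij}(t)+4\beta\log N.\qquad∎
\end{aligned}
$$

## Appendix B: Length of the control region

### B.1 Proof of Theorem 4.1

For $K\ge0$ and $W>0$, elementary calculus gives

$$
\Theta(K,W):=\big(v\sqrt K-\sqrt W\big)_+^2=\max_{0\le u<v}\Big[Kuv-\frac{Wu}{v-u}\Big]. \tag{14}
$$

Fix $i\le j$ and $w\in\mathbb R$. Put $K=K_{ij}$, $W=W_{ij}+w$ and

$$
p=F_j(t)+w-L_i=v(t-t_i)-Kv^2+W .
$$

The inequality $p\le u(t-t_i)-Ku^2$ is equivalent to $W\le0$ if $u=v$, and to $p\le Kuv-Wu/(v-u)$ if $u<v$. Therefore

$$
F_j(t)+w\le Z_{ij}(t)\iff W\le0\ \text{ or }\ F_j(t)+w-L_i\le\Theta(K,W). \tag{15}
$$

The initial condition states that $y_j=F_j$ whenever $F_j\le L_j-x_0$. At the time when $F_j=L_j-x_0$, Proposition A.5 gives $F_j-\omega\le Z_{ij}$. By (15) with $w=-\omega$, and since $x_0\ge0$, we obtain $x_0\ge\Lambda(-\omega)-\omega$.

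Conversely, let $x_0=\Lambda(\omega)+\omega$. By (15) with $w=\omega$, we have $F_j\le Z_j-\omega$ whenever $F_j\le L_j-x_0$. Proposition A.3 and (7) then give $y(j,t)=F_j(t)$ at these times. This proves the upper bound.

For the last assertion, note that $\Lambda$ is non-decreasing. Consider a pair $i<j$ that appears in $\Lambda(w+\varepsilon)$. By (2), $W_{i,j-1}+w\ge W_{ij}+w+\varepsilon$, and clearly $K_{i,j-1}\le K_{ij}$. So the pair $(i,j-1)$ appears in $\Lambda(w)$, with a value of $\Theta$ that is no larger. Pairs with $i=j$ contribute zero. Hence

$$
\Lambda(w+\varepsilon)\le\Lambda(w)+\max_j\ell_j ,
$$

and the assertion follows by iteration. ∎

### B.2 Proof of Theorem 4.2

The function $\bar h(u)-\bar Au$ is convex and positive at $0$. It is negative on $[\rho v,v]$, because $\bar h(v)<v\bar\tau=\bar A\rho v$. This proves the claims about $u_*$, and also the strict inequality between the two rates.

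Within the platoon,

$$
D_j=D-\sum_{k<j}(A_k-\tau_k),\qquad W_{ij}=vD_j-(j-i)\varepsilon .
$$

The sequence $(\ell_k,\kappa_k,\tau_k,A_k)$ is stationary, integrable and 1-dependent, so the strong law of large numbers applies. Almost surely, the platoon has $D/(\bar A-\bar\tau)+o(D)$ vehicles, all but $o(D)$ of which are delayed. Put $c=v\bar A-\bar h(v)=v(\bar A-\bar\tau)+\varepsilon$. Uniformly over pairs in the platoon, with $n=j-i$,

$$
L_{ij}=\bar\ell n+o(D),\qquad K_{ij}=\bar\kappa n+o(D),\qquad W_{ij}=vD-cn-v(\bar A-\bar\tau)(i-1)+o(D).
$$

Taking $u=u_*$ in (14), every pair with $W_{ij}>0$ satisfies

$$
L_{ij}-\Theta(K_{ij},W_{ij})\le\frac{u_*v}{v-u_*}D+n\Big[\bar\ell-\bar\kappa u_*v-\frac{cu_*}{v-u_*}\Big]+o(D).
$$

The bracket equals $v(\bar h(u_*)-\bar Au_*)/(v-u_*)=0$. Hence $\limsup\Lambda(0)/D\le u_*v/(v-u_*)$.

For the reverse inequality, take $i=1$ and $n=\lfloor\theta D\rfloor$, where

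$$
0<\theta<\theta_*:=\frac{v}{c+\bar\kappa(v-u_*)^2}.
$$

Since $v-c\theta>0$, for large $D$ this pair lies in the platoon and has $W_{ij}>0$. Thus

$$
\liminf\Lambda(0)/D\ge\bar\ell\theta-\Theta(\bar\kappa\theta,\,v-c\theta).
$$

Let $\theta\uparrow\theta_*$. The limiting arguments $K=\bar\kappa\theta_*$ and $W=v-c\theta_*$ satisfy $W=K(v-u_*)^2$. So $\Theta$ tends to $Ku_*^2=Ku_*v-Wu_*/(v-u_*)$. By the vanishing bracket above, the lower bound tends to $u_*v/(v-u_*)$. Theorem 4.1 transfers the limit from $\Lambda(0)$ to $x_0^*$.

Under the constant-distance rule, summing the constraints at time $t_{f,1}$ gives

$$
x_j(t_{f,1})\le-v(t_{f,j}-t_{f,1}).
$$

If $D_j>0$, this is strictly behind the free-flow position of vehicle $j$, so that vehicle has already entered the control region. Hence $x_0\ge v(t_{f,j}-t_{f,1})$. For the last delayed vehicle, the right-hand side is $v\bar\tau D/(\bar A-\bar\tau)+o(D)=\rho vD/(1-\rho)+o(D)$. ∎

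### B.3 Proof of Proposition 2.2

Here $\varepsilon\ge0$, and we write $b=1/(2a)$. If vehicle 2 has speed $u$ at some instant, then

$$
vD_2=\int_{\mathbb R}(v-\dot x_2)\,dt\ge\frac{(v-u)^2}{a}.
$$

Thus $\dot y_2\ge u_0>0$ at all times. By (10), the gap $q=y_1-y_2$ satisfies $q\ge0$ and $q\ge-b(\dot y_1+\dot y_2)\dot q$. Hence $\dot q\ge-q/(bu_0)$.

The gap starts at $\varepsilon+v(D_1-D_2)$ and ends at $\varepsilon$. It is non-decreasing while vehicle 1 is outside the control region, and vehicle 1 spends time $D_1+x_0/v$ inside. Grönwall's inequality gives

$$
\varepsilon\ge\big(\varepsilon+v(D_1-D_2)\big)\exp\Big(-\frac{D_1+x_0/v}{bu_0}\Big).
$$

This is impossible for $\varepsilon=0$, and for $\varepsilon>0$ it rearranges to the stated bound. ∎
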